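\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\grad}{\nabla_{\boldsymbol{\theta}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{The Gradient Bias of Sampled Softmax by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled softmax estimates the gradient of the cross entropy loss from $m$ random negative classes, and the estimate is usually biased. The main theorem of Rawat, Chen, Yu, Suresh and Kumar (2019) bounds this bias from both sides for an arbitrary sampling distribution. Its proof uses five lemmas and treats the two sides separately. We show that both bounds are false as printed, already for three classes: the lower bound lacks a factor of $2$, and the upper bound has a spurious term in a denominator. We prove the theorem with these two corrections, under the original hypotheses, by expanding one square and taking expectations. The corrected constants are optimal. The same argument shows that the lower bound holds for every $m$ with no error term, and it gives the exact leading term of the bias.
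\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier with $n$ classes and parameters $\boldsymbol{\theta}$ maps an input to logits $o_1,\ldots,o_n$. The \emph{softmax distribution} is $p_j=e^{o_j}/Z$, where $Z=\sum_{j\in[n]}e^{o_j}$. If the true class is $t$, the \emph{full softmax loss} is $\Lc=-o_t+\log Z$, and its gradient is
\begin{equation}
\label{eq:full}
\grad\Lc=-\grad o_t+\bmu,\qquad \bmu\triangleq\sum_{j\in[n]}p_j\grad o_j .
\end{equation}
Every class contributes to $\bmu$, so for large $n$ one estimates it from a sample.

\subsection{Sampled softmax}

Let $q$ be a strictly positive probability distribution on the negative classes $\Nt\triangleq[n]\setminus\{t\}$, and give class $k\in\Nt$ the \emph{weight} $w_k\triangleq e^{o_k}/q_k$. Sampled softmax \cite{BS08} draws $s_1,\ldots,s_m$ independently from $q$ and replaces \eqref{eq:full} with
\begin{equation}
\label{eq:sampled}
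\grad\Lc'=-\grad o_t+
\frac{e^{o_t}\grad o_t+\frac1m\sum_{i\in[m]}w_{s_i}\grad o_{s_i}}
     {e^{o_t}+\frac1m\sum_{i\in[m]}w_{s_i}} .
\end{equation}
We study the bias $\bb_m\triangleq\E[\grad\Lc']-\grad\Lc$. It vanishes when $q_k\propto e^{o_k}$ \cite{BS08,BR18}. Rawat et al.\ \cite[Theorem~1]{RCYSK19} state bounds on it for general $q$, and use them to motivate a sampler based on Random Fourier Features. Later, Chen et al.\ \cite{CZH25} bound the gradient bias through a divergence between $p$ and $q$, and Pu et al.\ \cite{PLC26} study the bias of the loss itself. We know of no earlier correction or alternative proof of the bounds in \cite{RCYSK19}.

The fraction in \eqref{eq:sampled} is a ratio estimator, and exact formulas for the bias of such estimators are classical. Hartley and Ross \cite{HR54} express the bias through a covariance, and Koop \cite{Koop72} replaces the series for the reciprocal of the denominator by a finite identity. Without the terms for class $t$, the fraction is the self-normalized importance sampling estimator. For that estimator, Agapiou et al.\ \cite[Theorem~2.1]{APSS17} bound the bias through the second moment of the weights, using the fact that the ratio is bounded whenever the integrand is. Zhu et al.\ \cite[Appendix~F]{ZWCL26} obtain a bound from exchangeability. The leading term of the bias is also well known; see Deligiannidis et al.\ \cite[Theorem~2.1]{DJKW24} for a proof and its history. The recent argument closest to ours is that of Shin et al.\ \cite[Appendix~F.3]{SPJ26}, who separate an exactly computable leading term from a remainder and control the remainder without a lower bound on the weights.

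\subsection{Our contributions}

\noindent\textbf{Proof.}
We derive both sides of the corrected theorem from one identity (cf.~Section~\ref{sec:bias}). The identity is of the classical kind just described, and we claim neither it nor the use of the boundedness of the ratio as new. Our observation is that, if the ratio is left intact and uncentered, the two terms of the identity are bounded directly by the quantities appearing in \cite{RCYSK19}. This removes all five lemmas of the original proof, together with their conditioning, Taylor expansions and inverse moment estimates.

\medskip
\noindent\textbf{Correction.}
The printed statement cannot be proved, since both of its inequalities have counterexamples. We give these, show that the corrected constants are optimal, and recover each printed inequality under an additional hypothesis (cf.~Section~\ref{sec:discussion}). The conclusion that Random Fourier softmax has small bias survives (cf.~Section~\ref{sec:rf}).

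\section{Bounds on the gradient bias}
\label{sec:bias}

Throughout, inequalities between vectors are coordinatewise, $\one$ is the vector of ones, and $o(\cdot)$ refers to $m\to\infty$ with the model and $q$ fixed. For $s\sim q$, the weight $w_s$ has mean $Z_t\triangleq\sum_{k\in\Nt}e^{o_k}$, second moment $S\triangleq\sum_{k\in\Nt}e^{2o_k}/q_k$, and variance $\sigma^2\triangleq S-Z_t^2$. We also write
\[
d_k\triangleq e^{o_k}(w_k-Z_t),\qquad
A\triangleq\sum_{k\in\Nt}|d_k|,\qquad
\Delta\triangleq\max_{k,l\in\Nt}|w_k-w_l|,\qquad
\bg\triangleq\sum_{k\in\Nt}e^{o_k}\grad o_k .
\]
Since $Z_t$ is an average of the weights, $|w_k-Z_t|\le\Delta$. Hence
\begin{equation}
\label{eq:chain}
0\le\sigma^2=\sum_{k\in\Nt}d_k\le A\le\Delta Z_t .
\end{equation}
In this notation, Theorem~1 of \cite{RCYSK19} asserts that if $\|\grad o_j\|_\infty\le M$ for all $j$, then
\begin{align}
\bb_m&\ge-\frac{MA}{mZ^2}\Big(1-o\Big(\frac1m\Big)\Big)\one,
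\tag{LB}\label{eq:LB}\\
\bb_m&\le\Big(\frac{\sigma^2}{mZ^3}+o\Big(\frac1m\Big)\Big)\bg
+\Big(\frac{2M\Delta Z_t}{m(Z^2+S)}+o\Big(\frac1m\Big)\Big)\one .
\tag{UB}\label{eq:UB}
\end{align}
The following result contains \eqref{eq:LB} with $2M$ in place of $M$, and \eqref{eq:UB} with $Z^2$ in place of $Z^2+S$.

\begin{theorem}
\label{thm:main}
Suppose that $\|\grad o_j\|_\infty\le M$ for all $j\in[n]$. Then, for every $m\ge1$,
\begin{equation}
\label{eq:finite}
\|\bb_m\|_\infty\le\frac{M(\sigma^2+A)}{mZ^2}\le\frac{2MA}{mZ^2}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:limit}
\lim_{m\to\infty}mZ^2\,\bb_m=\sigma^2\bmu-\sum_{k\in\Nt}d_k\grad o_k
\;\le\;\frac{\sigma^2}{Z}\,\bg+M(\sigma^2+A)\,\one ,
\end{equation}
and in particular
\begin{equation}
\label{eq:upper}
\bb_m\le\frac{\sigma^2}{mZ^3}\,\bg+\Big(\frac{2M\Delta Z_t}{mZ^2}+o\Big(\frac1m\Big)\Big)\one .
\end{equation}
\end{theorem}

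Appendix~\ref{app:main} contains the complete proof. The idea is to write a coordinate of the fraction in \eqref{eq:sampled} as $R=U/V$ and to expand $R\,(V-Z)^2$. This shows that $Z^2$ times the bias equals
\[
\E\big[R\,(V-Z)^2\big]-\Cov(U,V).
\]
The random denominator now occurs only inside $R$, which lies in $[-M,M]$. The two terms therefore give the two summands $\sigma^2$ and $A$ in \eqref{eq:finite}.

\subsection{Sharpness and discussion}
\label{sec:discussion}

Both corrections are needed, and neither constant can be improved. We prove this in Appendix~\ref{app:sharp}.

\begin{theorem}
\label{thm:sharp}
For each of the following statements there is an example with $n=3$, a scalar parameter and $M=1$.
\begin{enumerate}
\item[(i)] The bound \eqref{eq:LB} fails. Here $q$ can be arbitrarily close to the distribution $(e^{o_k}/Z_t)_{k\in\Nt}$.
\item[(ii)] The bound \eqref{eq:UB} fails, even if its factor $2$ is replaced by any prescribed positive constant.
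\item[(iii)] The lower bound $\bb_m\ge-\frac{2MA}{mZ^2}\one$ and the upper bound \eqref{eq:upper} each fail, for all large $m$, if the factor $2$ is replaced by any prescribed smaller constant.
\end{enumerate}
\end{theorem}

\begin{remark}
The failures can be traced to two steps in Appendix~A of \cite{RCYSK19}. The last step of Lemma~1 there multiplies Jensen's inequality by coordinates of $\grad o_k$, which may be negative. In Lemma~3 there, the diagonal terms of a second moment contribute $\frac{m-1}{m^2}S$, but are recorded as $\frac{m-1}{m}S$. With the right coefficient, $S$ drops out of the denominator of \eqref{eq:UB}, which leaves the denominator in \eqref{eq:upper}.
\end{remark}

Because the limit in \eqref{eq:limit} is exact, it decides for every individual instance whether \eqref{eq:UB} holds. The next statement, proved in Appendix~\ref{app:printed}, gives simple sufficient conditions for the printed bounds.

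\begin{cor}
\label{cor:printed}
Under the hypothesis of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Suppose that in some coordinate the entries of $\grad o_1,\ldots,\grad o_n$ lie in an interval of length $M$, as they do if they are all nonnegative. Then \eqref{eq:LB} holds in that coordinate for every $m$, with no error term.
\item[(ii)] If $w_k\le\frac32Z_t$ for all $k\in\Nt$, then \eqref{eq:UB} holds as printed.
\end{enumerate}
\end{cor}

\section{Bias of Random Fourier softmax}
\label{sec:rf}

Let $o_j=\tau\bh^T\bc_j$, where $\tau>0$ and the embeddings $\bh,\bc_1,\ldots,\bc_n$ are unit vectors. When its kernel parameter equals $\tau$, the RF-softmax method of \cite{RCYSK19} uses Random Fourier Features \cite{RR07} to sample from
\[
q_k\propto\kappa_k\triangleq\frac1D\sum_{l\in[D]}\cos\big(\boldsymbol{\omega}_l^T(\bh-\bc_k)\big),
\qquad \boldsymbol{\omega}_1,\ldots,\boldsymbol{\omega}_D\ \text{i.i.d.}\ N(0,\tau\mathbf{I}).
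\]
Corollary~1 of \cite{RCYSK19} deduces from \eqref{eq:LB} and \eqref{eq:UB} that the bias is small for large $D$. The bound \eqref{eq:finite} gives this conclusion for every $m$, as we show in Appendix~\ref{app:rf}.

\begin{cor}
\label{cor:rf}
Assume the hypothesis of Theorem~\ref{thm:main}. Let $\delta\in(0,1)$, and suppose that $\gamma\triangleq e^{2\tau}\sqrt{2\log(2n/\delta)/D}$ is at most $1/2$. With probability at least $1-\delta$ over the features, all $\kappa_k$ are positive and $\|\bb_m\|_\infty\le8M\gamma/m$ for every $m\ge1$.
\end{cor}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix a coordinate, and let $f_j,\mu,g,b$ be the entries of $\grad o_j,\bmu,\bg,\bb_m$ in it. Put
\[
U=e^{o_t}f_t+\frac1m\sum_{i\in[m]}w_{s_i}f_{s_i},\qquad
V=e^{o_t}+\frac1m\sum_{i\in[m]}w_{s_i},\qquad R=\frac UV .
\]
Then $\E[U]=Z\mu$, $\E[V]=Z$ and $b=\E[R]-\mu$. Also $|R|\le M$, because $R$ is a convex combination of the $f_j$. Taking expectations in
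\[
R\,(V-Z)^2=UV-2ZU+Z^2R
\]
gives $\E[R\,(V-Z)^2]=\Cov(U,V)+Z^2b$. Since the samples are independent, $\E[(V-Z)^2]=\sigma^2/m$ and $\Cov(U,V)=\frac1m\E_{s\sim q}[w_sf_s(w_s-Z_t)]=\frac1m\sum_{k\in\Nt}d_kf_k$. Thus
\begin{equation}
\label{eq:identity}
mZ^2b=m\,\E\big[R\,(V-Z)^2\big]-\sum_{k\in\Nt}d_kf_k .
\end{equation}
The two terms on the right are at most $M\sigma^2$ and $MA$ in absolute value. Together with \eqref{eq:chain}, this proves \eqref{eq:finite}.

Now let $m\to\infty$. The law of large numbers gives $R\to\mu$ almost surely, so $\E[(R-\mu)^2]\to0$ by bounded convergence. As $V-Z$ is an average of $m$ independent centered variables bounded by $\Delta$, we have $\E[(V-Z)^4]\le\big(m+3m(m-1)\big)\Delta^4/m^4\le3\Delta^4/m^2$. By the Cauchy--Schwarz inequality,
\[
\Big|m\,\E\big[R\,(V-Z)^2\big]-\sigma^2\mu\Big|
=m\,\Big|\E\big[(R-\mu)(V-Z)^2\big]\Big|
\le\Delta^2\sqrt{3\,\E[(R-\mu)^2]}\longrightarrow0 .
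\]
Hence \eqref{eq:identity} gives the limit in \eqref{eq:limit}. The inequality in \eqref{eq:limit} holds because $\mu=g/Z+p_tf_t\le g/Z+M$. Finally, \eqref{eq:upper} follows since $\sigma^2+A\le2\Delta Z_t$ by \eqref{eq:chain}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
Let $n=t=3$, $\varepsilon>0$, $K>2$ and $q=(1/K,\,1-1/K)$. Consider the logits $(-\theta,\ \theta+\log\varepsilon,\ \theta-\log\varepsilon)$ at $\theta=0$. Their exponentials are $(1,\varepsilon,1/\varepsilon)$ and their derivatives are $f=(-1,1,1)$, so $\mu=1-2/Z$ and $g=\varepsilon-1$. By \eqref{eq:limit} and $\sigma^2=d_1+d_2$,
\begin{equation}
\label{eq:beta}
\beta\triangleq\lim_{m\to\infty}mZ^2b=\Big(2-\frac2Z\Big)d_1-\frac2Z\,d_2 .
\end{equation}
Replacing $\theta$ by $-\theta$ gives a \emph{mirrored} example, in which the weights are the same and the limit is $-\beta$.

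\medskip
\noindent\textbf{Part (i).}
Take $\varepsilon=1$.\footnote{In this case the same logits and derivatives also arise from unit embeddings: take $\tau=1$, $\bh=(\cos\theta,\sin\theta)$ and $\bc_j=(0,f_j)$.} Then $Z=3$, $Z_t=2$, $d_1=K-2$ and $d_2=-(K-2)/(K-1)$. Hence $A=d_1-d_2$, $\sigma^2>0$, and
\[
\beta=\tfrac43d_1-\tfrac23d_2=A+\tfrac13\sigma^2>A .
\]
In the mirrored example \eqref{eq:LB} would give $-\beta\ge-A$. It therefore fails for every $K>2$. As $K\downarrow2$, the distribution $q$ tends to $(1/2,1/2)=(e^{o_k}/Z_t)_{k\in\Nt}$.

\medskip
\noindent\textbf{Part (ii).}
Keep $\varepsilon=1$, so that $g=0$ and $\Delta\le w_1+w_2=S$. With a constant $c>0$ in place of $2$, the bound \eqref{eq:UB} would give
\[
\lim_{m\to\infty}mb\le\frac{c\,\Delta Z_t}{Z^2+S}<2c .
\]
The actual limit is $\beta/9>4(K-2)/27$, which is unbounded in $K$. For the printed constant $c=2$, the choice $K=29$ suffices.

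\medskip
\noindent\textbf{Part (iii).}
Fix $\varepsilon$ and let $K\to\infty$. Then $w_1=K$, while $w_2$ and $d_2$ stay bounded. So each of $d_1$, $A$, $\sigma^2$ and $\Delta$ equals $K+O(1)$, and \eqref{eq:beta} gives
\[
\frac{\beta}{A}\longrightarrow2-\frac2Z,\qquad
\frac{\beta-\sigma^2g/Z}{\Delta Z_t}\longrightarrow\frac{2}{1+\varepsilon}-\frac1Z .
\]
Any constant valid in the lower bound is at least the first ratio, by the mirrored example. Any constant valid in \eqref{eq:upper} is at least the second ratio. Since $Z=1+\varepsilon+1/\varepsilon$, both limits tend to $2$ as $\varepsilon\to0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:printed}}
\label{app:printed}

\begin{proof}
(i) Adding one constant to all the $f_j$ shifts $R$ and $\mu$ equally, and so leaves $b$ unchanged. We may therefore assume $|f_j|\le M/2$, and \eqref{eq:finite} gives $|b|\le MA/(mZ^2)$.

(ii) Let $s\sim q$. The variable $w_s$ has mean $Z_t$ and takes values in an interval of length $\Delta$, so $2\,\E[(w_s-Z_t)_+]=\E|w_s-Z_t|\le\sigma\le\Delta/2$. Hence
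\[
\sigma^2+A=2\sum_{k\in\Nt}(d_k)_+=2\,\E\big[w_s(w_s-Z_t)_+\big]\le\tfrac34\Delta Z_t .
\]
Also $S=\sum_{k\in\Nt}e^{o_k}w_k\le\frac32Z^2$, so $2Z^2/(Z^2+S)\ge\frac45>\frac34$. Thus $(\sigma^2+A)/Z^2\le2\Delta Z_t/(Z^2+S)$, and \eqref{eq:UB} follows from \eqref{eq:limit}.
\end{proof}

\section{Proof of Corollary~\ref{cor:rf}}
\label{app:rf}

\begin{proof}
We argue as in \cite[Appendix~B]{RCYSK19}, with a union bound over the classes in place of uniform approximation of the kernel. The Gaussian characteristic function gives
\[
\E[\kappa_k]=e^{-\tau\|\bh-\bc_k\|^2/2}=e^{o_k-\tau}\ge e^{-2\tau}.
\]
By Hoeffding's inequality, an average of $D$ independent variables in $[-1,1]$ differs from its mean by more than $u$ with probability at most $2e^{-Du^2/2}$. For $u=\gamma e^{-2\tau}$ this bound equals $\delta/n$. So, with probability at least $1-\delta$, we have $|\kappa_k/e^{o_k-\tau}-1|\le\gamma$ for all $k\in\Nt$. On this event every $\kappa_k$ is positive, and
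\[
\frac{1-\gamma}{1+\gamma}\le\frac{w_k}{Z_t}\le\frac{1+\gamma}{1-\gamma}.
\]
As $\gamma\le1/2$, this gives $|w_k-Z_t|\le4\gamma Z_t$ and hence $A\le4\gamma Z^2$. The claim now follows from \eqref{eq:finite}.
\end{proof}

\end{document}
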